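# Statistical Matching via Schrödinger Bridge without Auxiliary Data: Exact Recovery and Its Seven Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical matching seeks the joint law of $(X,Y,Z)$ from one file that records $(X,Y)$ and another that records $(X,Z)$. A Schrödinger bridge turns a cost between $Y$ and $Z$ into such a law. Every cost fits both files, so the cost has had to be guessed and then tuned on linked records. We show that the two files can determine it on their own when the logarithms of the bridge potentials have low rank. The cost and all low-rank factors are unknown functions, and no covariate is assumed to be an instrument. For rank one, with covariates that move the two potentials separately, we give a complete answer: the joint law is identified if and only if the observed conditional laws avoid a list of seven families. The Gaussian family, for which exact recovery was previously proved using auxiliary information, is on the list. Five more entries are built from Poisson, binomial, negative binomial and gamma laws, and the seventh is a pair of laws with a hidden Lorentz symmetry. In every rank we give a sufficient condition and an explicit reconstruction of the cost.

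## 1 Introduction

Statistical offices, marketers and biologists often need the association between two variables that were measured on different individuals. Statistical matching addresses this need (D'Orazio et al., 2006; Ridder and Moffitt, 2007). A recipient file is drawn from $P_{X,Y}$, a donor file is drawn from $P_{X,Z}$, and the target is the population law $P=P_{X,Y,Z}$.

The usual way to single out one joint law is the conditional independence assumption (CIA), $Y\perp Z\mid X$. It sets to zero the association that the analyst wanted to learn. Koo, Lim and Sohn (2026) replace it by a Schrödinger bridge. For a cost $c(y,z)$ and a regularization parameter $\lambda$, their bridge has density

$$
q(x,y,z)=A(x,y)\,B(x,z)\,e^{-c(y,z)/\lambda},\tag{1}
$$

where the potentials $A$ and $B$ are adjusted to fit the two files. They prove that a Gaussian population is recovered exactly with a suitable cost and one value of $\lambda$. That value depends on the unobserved conditional covariance, and in practice they select it on a sample of complete triplets. They leave open the choice of a tuning criterion, adaptive costs, and recovery outside the Gaussian case.

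These questions share one obstacle: if $A$ and $B$ are arbitrary, every bounded cost reproduces both files. We show that the obstacle disappears when the potentials of the population are simple. We require $\log A$ and $\log B$ to have low rank, as they do in a network with one tower for the covariates and one for the outcome. A wrong cost still fits the files, but it needs more complicated potentials to do so. We determine exactly when this principle fails in rank one. Gaussian populations are among the few failures.

**Contributions.** There are three. First, in every rank, we show that a nonlinearity condition identifies the whole cost from the two files, and we reconstruct the cost explicitly (Theorem 3.1). Second, our main result classifies the identifiable populations of rank one (Theorem 3.3). It covers discrete and continuous outcomes, needs no smoothness, and gives a criterion that involves only the observed marginals. Third, for categorical data, we obtain a criterion for choosing the cost and $\lambda$ that uses no linked record, and we show that finitely many covariate values suffice (Corollary 3.4).

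## 2 Low-Rank Schrödinger Bridges for Statistical Matching

### 2.1 Model formulation

All spaces are standard Borel and all functions are measurable. We absorb $\lambda$ into the cost. Let $\mathcal M_{r,s}$ be the set of laws of $(X,Y,Z)$ under which $(Y,Z)$ given $X=x$ has law $P_{\theta(x)}$, where $\theta=(\alpha,\beta)\in\mathbb R^r\times\mathbb R^s$ and

$$
P_\theta(dy,dz)=\exp\{\alpha\cdot u(y)+\beta\cdot v(z)-c(y,z)-\Lambda(\theta)\}\,\mu(dy)\,\nu(dz).\tag{2}
$$

Here $\Lambda$ is the log-normalizer. Every ingredient is unknown:

- The base measures $\mu,\nu$ are $\sigma$-finite, and the cost $c$ is any real-valued function.
- The *scores* $u:\mathcal Y\to\mathbb R^r$ and $v:\mathcal Z\to\mathbb R^s$ are one-to-one. No nontrivial linear combination of the coordinates of either score is almost everywhere constant.
- The *index* $\theta(x)=(\alpha(x),\beta(x))$ is any function with values in the interior $\Theta$ of $\{\Lambda<\infty\}$.

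This is (1) with log-potentials of ranks $r$ and $s$, up to terms in a single variable. We call $P$ *identified in* $\mathcal M_{r,s}$ if no other member of this set has the marginals $P_{X,Y}$ and $P_{X,Z}$.

Nothing can be identified if $\theta(X)$ is constant. We ask that the covariates move its coordinates separately.

**Assumption 1.** The law of $\theta(X)$ is not singular with respect to Lebesgue measure on $\mathbb R^{r+s}$.

The assumption holds if $X$ has a positive density on an open set and $\theta$ is continuously differentiable with rank $r+s$ at one point. We impose it on the population only, and not on its competitors.

A nondegenerate Gaussian population with scalar $Y,Z$ belongs to $\mathcal M_{1,1}$. It satisfies Assumption 1 when the regression vectors of $Y$ and $Z$ on $X$ are linearly independent. For a binary outcome, rank one is no restriction.

#### 2.1.1 Structural comparison to existing work

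Departures from the CIA usually rely on one of three sources of information.

- **Linked records.** Singh et al. (1993) and Koo et al. (2026) use an auxiliary sample in which $Y$ and $Z$ appear together. Inverse optimal transport also learns its cost from observed pairs (Persiianov et al., 2024; Andrade et al., 2025). We use none.
- **Known instruments.** Kim et al. (2016) assume that a designated covariate is conditionally independent of one outcome given the other. In (2), every covariate may affect both outcomes directly. We do use the standard instrumental-variable argument, after finding the instrument from the marginals.
- **Parametric form.** Evans et al. (2021) work with a parametric regression, and Ahfock et al. (2021) with a linear factor model. Here the cost, the scores and the index are unrestricted functions.

Rank-one interactions with unknown scores go back to Goodman (1979). The closest mathematical result is that of Bar-Lev et al. (1994). They classify the natural exponential families whose margins are again natural exponential families, and find six irreducible types. These are our first six exceptions. That classification does not compare two families with different scores, which is the main part of our proof and the source of the seventh exception. Our theorem is similar in spirit to the identifiability results of Hoyer et al. (2009) and Zhang and Hyvärinen (2009) in causal discovery, where the two variables are observed together.

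### 2.2 Latent instruments

Under (2), the law of $Z$ given $(X,Y)$ depends on $X$ only through $\beta(X)$. The law of $Y$ given $(X,Z)$ depends on $X$ only through $\alpha(X)$. We may therefore write

$$
m(\beta,y)=\mathbb E_\theta[v(Z)\mid Y=y],\qquad n(\alpha,z)=\mathbb E_\theta[u(Y)\mid Z=z].\tag{3}
$$

Movement along a level set of $\beta$ acts as an instrument. These level sets are unknown, and the next result shows that two distinct competitors must disagree about them. Tildes denote the ingredients of a competitor $\tilde P$.

**Proposition 2.1.** *Let $P,\tilde P\in\mathcal M_{r,s}$ have the same two marginals, and let $P$ satisfy Assumption 1. There is an analytic diffeomorphism $\theta\mapsto\tilde\theta$, from a nonempty connected open set $O\subset\Theta$ onto an open subset of $\tilde\Theta$, such that $P_\theta$ and $\tilde P_{\tilde\theta}$ have the same margins. If $\partial\tilde\beta/\partial\alpha$ or $\partial\tilde\alpha/\partial\beta$ vanishes identically on $O$, then $P=\tilde P$.*

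### 2.3 A procedure to find the cost

For this subsection, suppose that $X$ has a positive density on an open subset of $\mathbb R^d$ and that $\theta$ is a continuously differentiable submersion. Let $f(y\mid x)$ be the conditional density in the recipient file. Choose two covariate values $x_1,x_2$.

1. Let $T_x$ be the span of the constant function and the functions $\partial\log f(\cdot\mid x)/\partial x^{(i)}$, $i\le d$. Set $U=T_{x_1}\cap T_{x_2}$.
2. Let $L$ be the set of $x$ near $x_1$ for which $\log f(\cdot\mid x)-\log f(\cdot\mid x_1)\in U$.
3. Find a Markov kernel $K$ that solves the linear equations

$$
P(dz\mid x)=\int K(dz\mid y)\,P(dy\mid x),\qquad x\in L.\tag{4}
$$

Return minus the logarithm of the density of $K$ as the cost.

## 3 Theoretical properties

We first give a condition under which this procedure succeeds. We then determine all populations of rank one for which no procedure can succeed. Proofs are in Appendix A.

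### 3.1 A sufficient condition in every rank

**Theorem 3.1.** *Let $P\in\mathcal M_{r,s}$ satisfy Assumption 1. Suppose that, for some $\beta^1,\beta^2$ in the projection of $\Theta$, the $1+r+2s$ coordinate functions of*

$$
\big(1,\ u,\ m(\beta^1,\cdot),\ m(\beta^2,\cdot)\big)\tag{5}
$$

*are linearly independent. Then $P$ is identified in $\mathcal M_{r,s}$. In the setting of Section 2.3, for almost every $(x_1,x_2)$, the procedure returns $c$ up to a function of $y$ plus a function of $z$. The same statements hold with $Y$ and $Z$ exchanged.*

Such additive terms do not change the bridge. For a categorical target, the condition can be checked without knowing $v$.

**Corollary 3.2.** *Let $\mathcal Y=\{0,\dots,r\}$ and let $u$ be the vector of indicators of $1,\dots,r$, so that $A$ is unrestricted. Put $\rho(z)=(c(0,z)-c(j,z))_{j=1}^r$. A law $P\in\mathcal M_{r,s}$ satisfying Assumption 1 is identified in either of the following cases:*

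*(a) the law of $\rho(Z)$ is not singular with respect to Lebesgue measure on $\mathbb R^r$;*

*(b) $r=1$ and the law of $\rho(Z)$ is not supported on $s+2$ points.*

### 3.2 Analysis of full joint recovery

Call the marginals *exceptional* if there are one-to-one real recodings $Y^*$ of $Y$ and $Z^*$ of $Z$, not depending on $x$, with the following property. Possibly after exchanging $Y$ and $Z$, one of these descriptions of the two laws given $X=x$ holds for almost all $x$:

- **(E1)** Both are normal with variance one.
- **(E2)** Both are Poisson.
- **(E3)** Both are binomial with $k$ trials.
- **(E4)** Both are gamma with shape $k$.
- **(E5)** Both are negative binomial with shape $k$.
- **(E6)** $Y^*$ is gamma and $Z^*$ is negative binomial, both with shape $k$.
- **(E7)** For some functions $a(x)>0$ and $t(x)$, their densities on $\mathbb R$ and $(0,\infty)$ are proportional to

$$
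\exp\{-a(x)\cosh(y-t(x))\}\qquad\text{and}\qquad \frac1z\exp\Big\{-\frac1{2z}-\frac{a(x)^2z}{2}\Big\}.\tag{6}
$$

In (E1)–(E6), the means depend on $x$ in any way and $k$ is a constant.

**Theorem 3.3.** *Let $P\in\mathcal M_{1,1}$ satisfy Assumption 1. Then $P$ is identified in $\mathcal M_{1,1}$ if and only if its marginals are not exceptional.*

Outside the list, the two files thus determine the entire dependence between $Y$ and $Z$, including whether the CIA holds. The list can be checked on the two marginals.

The proof shows that the recodings are affine images of the scores, except that in (E7) the score of $Y$ is affine in $\sinh Y^*$. Hence identification always holds in each of these situations:

- the outcomes have different finite numbers of categories;
- one outcome takes finitely many values and the other does not;
- one outcome takes infinitely many values and has a bounded score.

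For example, a Gaussian population satisfying Assumption 1 is not identified, but it becomes identified once $Y$ is truncated to a bounded interval. The designs with a binary target and a 32-state auxiliary variable used by Koo et al. (2026) are never exceptional.

### 3.3 Tuning without linked records

Let $\mathcal Y$ and $\mathcal Z$ be finite, with counting base measures. For a candidate cost $c'$ and a parameter $\lambda$, fit the bridge (1) to the marginals. Center each of the vectors $\log A(x,\cdot)$ and $\log B(x,\cdot)$ to have sum zero, and call the results $\mathbf a(x)$ and $\mathbf b(x)$.

**Corollary 3.4.** *Let $I=|\mathcal Y|$ and $J=|\mathcal Z|$ be different, and let $P\in\mathcal M_{1,1}$.*

*(a) Under Assumption 1, the fitted bridge equals $P$ if and only if each of $\mathbf a(X)$ and $\mathbf b(X)$ lies almost surely on a straight line.*

*(b) Suppose instead that $X$ takes $M$ values, with $IJ+I+J<M<\infty$. For every $(c,u,v)$ and Lebesgue-almost every $(\theta(x))_x\in\mathbb R^{2M}$, the law $P$ is identified in $\mathcal M_{1,1}$.*

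When the potentials have finite variance, part (a) gives a tuning criterion: minimize the sum of the second largest eigenvalues of $\operatorname{Cov}\mathbf a(X)$ and $\operatorname{Cov}\mathbf b(X)$. This quantity depends only on the two marginals, and it vanishes exactly when the bridge recovers the population.

## 4 The exceptional bridges

We now exhibit distinct members of $\mathcal M_{1,1}$ with any given exceptional marginals. This proves one direction of Theorem 3.3. We work with $(Y^*,Z^*)$, since the recodings have measurable inverses.

### 4.1 The six classical families

For $\gamma\in[0,1)$, consider these Laplace transforms on $\mathbb R^2$ (Bar-Lev et al., 1994).

| Case | Laplace transform |
|---|---|
| (E1) | $\exp\{(\alpha^2+\beta^2)/2+\gamma\alpha\beta\}$ |
| (E2) | $\exp\{e^\alpha+e^\beta+\gamma e^{\alpha+\beta}\}$ |
| (E3) | $\{(1+e^\alpha)(1+e^\beta)+\gamma e^{\alpha+\beta}\}^k$ |
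| (E4)–(E6) | $\{h_1(\alpha)h_2(\beta)-\gamma\}^{-k}$ |

Here $h_i(t)=1-t$ for a gamma margin and $h_i(t)=2-e^t$ for a negative binomial margin.

Each entry is the transform of a positive measure equivalent to a product measure. This is clear in the first row, and follows in the others by expanding in powers of $\gamma$. Each transform is finite on an open set. Fixing one argument shows that every exponential tilt has margins of the stated type.

In an exponential family with open parameter set, the mean map is a homeomorphism onto the interior of the convex hull of the support (Brown, 1986, Theorem 3.6). Here that interior is the product of the two intervals of possible means. So every $\gamma$ fits the observed margins at every $x$. The value $\gamma=0$ gives conditional independence, and positive values do not.

### 4.2 The hyperbola family

For $\varepsilon\in\mathbb R$, let $(Y^*,Z^*)$ given $X=x$ have density proportional to

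$$
\cosh(y-\varepsilon)\,z^{-3/2}\exp\Big\{-\frac{\cosh^2(y-\varepsilon)}{2z}+\alpha\sinh(y-\varepsilon)+\beta z\Big\},\tag{7}
$$

where $\alpha=a\sinh(t-\varepsilon)$ and $\beta=-\tfrac12a^2\cosh^2(t-\varepsilon)$, with $a=a(x)$ and $t=t(x)$. This law is in $\mathcal M_{1,1}$, with $\Theta=\{\beta<-\alpha^2/2\}$. The formula

$$
\int_0^\infty z^{-3/2}e^{-\rho^2/(2z)-\sigma^2z/2}\,dz=\sqrt{2\pi}\,\rho^{-1}e^{-\rho\sigma}\qquad(\rho,\sigma>0)\tag{8}
$$

shows that its first margin is the first density in (6). A Gaussian integral in $\sinh(y-\varepsilon)$ gives the second. Neither margin depends on $\varepsilon$, but the joint law does, because

$$
\mathbb E[Z^*\mid X=x,\,Y^*=y]=\frac{\cosh(y-\varepsilon)}{a\cosh(t-\varepsilon)}.
$$

The first law in (6) is the distribution on the hyperbola of Barndorff-Nielsen (1978), and (7) is a normal variance–mean mixture of the kind he studied. Changing $\varepsilon$ is a Lorentz transformation of the hyperbola. It changes the score of $Y$ as well as the cost.

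## 5 Conclusion

A low-rank restriction on the Schrödinger potentials lets two unlinked files determine the cost that joins them. In rank one, under Assumption 1, this holds for all marginals outside seven explicit families. Within this model, the need for auxiliary information in the Gaussian case is an exception.

**Broader impacts and limitations.** Our results imply that two separate releases of data can disclose an association that neither contains, which matters for privacy. The identifying assumptions are a cost that does not depend on $x$ and potentials of a given low rank. They restrict the marginals and can be refuted, but they cannot be confirmed: the CIA with unrestricted potentials always fits. All results concern population marginals. We prove no estimation rates, and estimation may be difficult near the exceptional families. In higher rank we have a sufficient condition but no complete list.

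# Appendix

## A Proofs

Put

$$
F(\beta,y)=\log\int e^{\beta\cdot v(z)-c(y,z)}\nu(dz),\qquad G(\alpha,z)=\log\int e^{\alpha\cdot u(y)-c(y,z)}\mu(dy).
$$

Apply Fubini's theorem at countably many parameters and use convexity. After discarding null sets of $y$ and $z$, the functions $F(\cdot,y)$ and $G(\cdot,z)$ are finite, hence analytic, on the two projections of $\Theta$. Their gradients are $m$ and $n$.

Because $c$ is finite, all conditional laws of $Y$ given $Z$ are equivalent to $\mu$, and all those of $Z$ given $Y$ are equivalent to $\nu$. In particular, conditional variances of the scores are positive. We write $\langle\cdots\rangle$ for linear span.

### A.1 Proposition 2.1

*Proof.* Fix $\tilde\theta_0\in\tilde\Theta$. The covariance matrix of $(\tilde u,\tilde v)$ at $\tilde\theta_0$ is nonsingular, since $\tilde P_{\tilde\theta_0}$ is equivalent to a product measure. Let $H$ be obtained by truncating each coordinate of $(\tilde u,\tilde v)$ at a high level. The analytic map $\tilde\theta\mapsto\tilde{\mathbb E}_{\tilde\theta}H$ has Jacobian $\operatorname{Cov}(H,(\tilde u,\tilde v))$, which is invertible at $\tilde\theta_0$ if the level is high enough. Let $\Phi$ be its local analytic inverse.

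The expectation of $H$ depends only on the margins. So if $P_\theta$ has the margins of $\tilde P_{\tilde\theta}$, with $\tilde\theta$ near $\tilde\theta_0$, then

$$
\tilde\theta=\Psi(\theta):=\Phi(\mathbb E_\theta H).
$$

Countably many such neighborhoods cover $\tilde\Theta$. By Assumption 1, for one of the maps $\Psi$, the margins of $P_\theta$ and $\tilde P_{\Psi(\theta)}$ agree on a set of positive Lebesgue measure in one component of its domain. Marginal probabilities are analytic in $\theta$, so they agree on the whole component. The same construction applied to $P$ gives $\Psi$ a local analytic left inverse. Hence $\Psi$ is a diffeomorphism on a smaller connected open set $O$.

Suppose that $\partial\tilde\beta/\partial\alpha\equiv0$, and fix $\theta\in O$. Changing $\alpha$ slightly changes neither $\beta$ nor $\tilde\beta$. It therefore leaves unchanged the two conditional laws $K,\tilde K$ of $Z$ given $Y$. Equality of the margins gives, for every Borel set $E$ and all small $t\in\mathbb R^r$,

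$$
\mathbb E_\theta\big[\{K(E\mid Y)-\tilde K(E\mid Y)\}\,e^{t\cdot u(Y)}\big]=0.
$$

Laplace transforms determine measures and $u$ is one-to-one, so $K=\tilde K$ almost everywhere. Thus $P_\theta=\tilde P_{\Psi(\theta)}$ throughout $O$.

Taking log-likelihood ratios shows that $\langle1,u,v\rangle=\langle1,\tilde u,\tilde v\rangle$, so the two exponential families coincide. Two members with equal margins have the same mean of $(u,v)$ and are therefore equal. This gives $P=\tilde P$. The other case is symmetric. ∎

In the setting of Proposition 2.1, the base measures of $P$ and $\tilde P$ are equivalent. We take them equal by absorbing densities into $\tilde c$. Equality of the margins then reads

$$
\alpha\cdot u(y)+F(\beta,y)-\Lambda=\tilde\alpha\cdot\tilde u(y)+\tilde F(\tilde\beta,y)-\tilde\Lambda,\tag{A1}
$$

$$
\beta\cdot v(z)+G(\alpha,z)-\Lambda=\tilde\beta\cdot\tilde v(z)+\tilde G(\tilde\alpha,z)-\tilde\Lambda.\tag{A2}
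$$

By continuity in $\theta$, after discarding fixed null sets these identities hold for all $y$, all $z$ and all $\theta\in O$.

### A.2 Theorem 3.1

*Proof.* Independence in (5) is witnessed by a determinant at finitely many points $y$. This determinant is analytic in $(\beta^1,\beta^2)$, so independence holds for almost every pair. Write $T(\beta)=\langle1,u,m(\beta,\cdot)\rangle$. Then $T(\beta^1)\cap T(\beta^2)=\langle1,u\rangle$ for almost every pair.

Let $\tilde P$ be a competitor. Differentiating (A1) in $\tilde\alpha_j$, with the other tilde coordinates fixed, gives

$$
\tilde u_j=\frac{\partial\alpha}{\partial\tilde\alpha_j}\cdot u+\frac{\partial\beta}{\partial\tilde\alpha_j}\cdot m(\beta,\cdot)+\text{const}.
$$

So $\tilde u_j\in T(\beta)$ throughout $O$, and hence $\tilde u_j\in\langle1,u\rangle$. The same identity now forces $\partial\beta/\partial\tilde\alpha=0$ almost everywhere on $O$, and thus everywhere on $O$. The inverse of a block triangular matrix is block triangular, so $\partial\tilde\beta/\partial\alpha=0$. Proposition 2.1 gives $P=\tilde P$.

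In Section 2.3, the submersion property gives $T_x=T(\beta(x))$. So $U=\langle1,u\rangle$ for almost every $(x_1,x_2)$. The map $\beta\mapsto F(\beta,\cdot)$, taken modulo $U$, is an immersion at $\beta(x_1)$. Hence $L$ is locally the level set $\{\beta(x)=\beta(x_1)\}$. On this set $\alpha(x)$ covers a neighborhood of $\alpha(x_1)$. By the Laplace transform argument of Section A.1, the only solution of (4) is $K(dz\mid y)=P(dz\mid x_1,y)$. Its log-density is $-c$ up to additive terms. ∎

### A.3 Corollary 3.2

*Proof.* We check (5) with $Y$ and $Z$ exchanged. With $t_j=e^{\rho_j(z)}$,

$$
n_j(\alpha,z)=\frac{e^{\alpha_j}t_j}{1+\sum_ie^{\alpha_i}t_i}.
$$

(a) Take distinct $\alpha^1,\dots,\alpha^{2s+2}$. A linear relation among $1$ and the $n_j(\alpha^l,\cdot)$ holds for a set of $t$ of positive measure, so it is an identity of rational functions. The denominators are irreducible and pairwise nonproportional. Each therefore divides the corresponding numerator, which is a homogeneous linear form and so must vanish. Thus the $s+1$ spaces $\langle n(\alpha^{2l-1},\cdot),n(\alpha^{2l},\cdot)\rangle$ have dimension $2r$ and are independent modulo constants. One of them meets the $s$-dimensional space $\langle v\rangle$ trivially modulo constants.

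(b) For $s+3$ distinct values of $\alpha$, a nontrivial combination of the functions $t/(e^{-\alpha}+t)$ has at most $s+2$ positive zeros. So the corresponding functions $n(\alpha,\cdot)$ are independent. Two of them remain independent modulo the $(s+1)$-dimensional space $\langle1,v\rangle$. ∎

### A.4 Theorem 3.3

We need a differential identity and a classical theorem.

**Lemma A.1.** *Let $a,\tilde a$ be analytic coordinates on a connected planar domain. Let $\partial,\tilde\partial$ be analytic vector fields with*

$$
\partial a=1,\quad \partial\tilde a=-\tilde p,\quad \tilde\partial a=-p,\quad \tilde\partial\tilde a=1,\quad \partial p=\tilde\partial\tilde p=0,
$$

*where $p,\tilde p$ do not vanish. Suppose that $pW(a)=\tilde p\tilde W(\tilde a)$ for positive analytic functions $W,\tilde W$. Put $g=W'/W$, $\tilde g=\tilde W'/\tilde W$ and $R=\tilde\partial\log|p|$. Then there is a constant $\kappa$ such that*

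$$
g'=\kappa W,\qquad \tilde g'=\kappa\tilde W,\qquad R=pg+\tilde g.\tag{A3}
$$

*The quantities $\omega=g^2-2\kappa W$ and $\tilde\omega=\tilde g^2-2\kappa\tilde W$ are constant, and*

$$
2\tilde\partial R=R^2+\omega p^2-\tilde\omega.\tag{A4}
$$

*Proof.* Applying $\tilde\partial$ to $\log|p|+\log W=\log|\tilde p|+\log\tilde W$ gives $R=pg+\tilde g$. The commutator $[\partial,\tilde\partial]$ annihilates $a$ and $\tilde a$, so it is zero. Therefore

$$
0=\tilde\partial\partial\log|p|=\partial R=pg'-\tilde p\tilde g'.
$$

Dividing by $pW=\tilde p\tilde W$ gives $g'/W=\tilde g'/\tilde W$. One side depends on $a$ and the other on $\tilde a$, so both equal a constant $\kappa$. Differentiation shows that $\omega$ and $\tilde\omega$ are constant. Finally,

$$
2\tilde\partial R=2pRg-p^2(g^2-\omega)+(\tilde g^2-\tilde\omega).
$$

Substituting $\tilde g=R-pg$ gives (A4). ∎

Suppose that $W(a)$ is the variance in a natural exponential family with natural parameter $a$. Its mean $N$ satisfies $N'=W$. The equation $g'=\kappa W$ then says that $W$ is a polynomial in $N$ of degree at most two, with second derivative $\kappa$ and discriminant $\omega$. By Morris (1982), such a family is an affine image of one of the following.

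| Type | $\kappa$ | $\omega$ |
|---|---|---|
| normal | $0$ | $0$ |
| Poisson | $0$ | $>0$ |
| binomial, $k$ trials | $-2/k$ | $>0$ |
| negative binomial, shape $k$ | $2/k$ | $>0$ |
| gamma, shape $k$ | $2/k$ | $0$ |
| generalized hyperbolic secant (GHS) | $>0$ | $<0$ |

In each case, the interior of the convex hull of the support is the maximal interval around the mean on which the polynomial is positive. Normal and GHS laws are atomless with support $\mathbb R$. We call the other four types *one-sided*, since this interval has at least one finite endpoint.

*Proof of Theorem 3.3.* Section 4 shows that exceptional marginals prevent identification. Conversely, let $\tilde P\ne P$ be a member of $\mathcal M_{1,1}$ with the same marginals. By Proposition 2.1, we may shrink $O$ so that neither $\partial\tilde\beta/\partial\alpha$ nor $\partial\tilde\alpha/\partial\beta$ vanishes and so that $(\alpha,\tilde\alpha)$ are coordinates. From now on the roles of $P$ and $\tilde P$ are symmetric. We may replace a score by an affine image, or translate a parameter, since this only changes the representation of the same law.

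Let $\partial$ be differentiation in $\alpha$ at fixed $\beta$. Let $\tilde\partial$ be differentiation in $\tilde\alpha$ at fixed $\tilde\beta$. Put

$$
p=-\tilde\partial\alpha,\qquad b=\tilde\partial\beta,\qquad \phi=\tilde\partial(\Lambda-\tilde\Lambda),
$$

and define $\tilde p=-\partial\tilde\alpha$, $\tilde b=\partial\tilde\beta$ and $\tilde\phi=\partial(\tilde\Lambda-\Lambda)$. Differentiating (A1) and (A2) gives

$$
b\,m=pu+\tilde u+\phi,\qquad b\,v=pn+\tilde n+\phi,\tag{A5}
$$

$$
\tilde b\,\tilde m=\tilde p\tilde u+u+\tilde\phi,\qquad \tilde b\,\tilde v=\tilde p\tilde n+n+\tilde\phi.\tag{A6}
$$

We have $\tilde b\ne0$, and inverting the Jacobian gives $b\ne0$. Since $\partial\beta=0\ne\tilde\partial\beta$, the two vector fields are independent, so $p\tilde p\ne1$. Also $p$ never vanishes. Otherwise (A5) and equality of the margins would give

$$
\operatorname{Var}\tilde u=b^2\operatorname{Var}m<b^2\operatorname{Var}v=\operatorname{Var}\tilde n\le\operatorname{Var}\tilde u.
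$$

By symmetry, $\tilde p$ never vanishes.

**Step 1: equal scores give (E1)–(E6).** Suppose that $\tilde u\in\langle1,u\rangle$ and $\tilde v\in\langle1,v\rangle$. This is the situation of Bar-Lev et al. (1994), and we include a short argument. By (A5), (A6) and $p\tilde p\neq1$, we have $m,\tilde m\in\langle1,u\rangle$ and $n,\tilde n\in\langle1,v\rangle$. At least one of the two laws violates the CIA; say it is $P$.

Let $\psi(\beta)$ be the slope of $m$ in $u$, and let $\chi(\alpha)$ be the slope of $n$ in $v$. By analyticity, both regressions are linear throughout $\Theta$. If $\psi\equiv0$, the conditional Laplace transform of $v$ does not depend on $y$, and the CIA holds. So $\psi\not\equiv0$.

The margins of $P_\theta$ lie in two natural exponential families, with parameters $a=\alpha+\int\psi\,d\beta$ and $\tilde a=\beta+\int\chi\,d\alpha$. Their variances $W(a)$ and $\tilde W(\tilde a)$ satisfy

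$$
\psi W=\chi\tilde W=\operatorname{Cov}_\theta(u,v).
$$

The product $\psi\chi$ is the squared correlation, which is less than one, so $(a,\tilde a)$ are local coordinates. Where $\psi\ne0$, Lemma A.1 applies to the coordinate fields of $(\alpha,\beta)$, with $(-\psi,-\chi)$ in place of $(p,\tilde p)$. Both margins are therefore in Morris's list, with the same $\kappa$.

If $u$ has support $\mathbb R$, then positivity of $\operatorname{Var}_\theta(v\mid y)=\psi'u+\text{const}$ forces $\psi'=0$. So $R=0$ in (A3), and $\tilde g=\psi g$ with $\psi$ constant. Both $g$ and $\tilde g$ are then constant, so $\kappa=0$. Hence $u$ is normal, $g=\tilde g=0$, and $v$ is normal. The same applies if $v$ has support $\mathbb R$. This is (E1). Otherwise both margins are one-sided with the same $\kappa$, which gives (E2)–(E6).

*In the remaining case we may assume, exchanging $Y$ and $Z$ if necessary, that $1,u,\tilde u$ are linearly independent.* By (A5) and (A6),

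$$
m\notin\langle1,u\rangle,\qquad \tilde m\notin\langle1,\tilde u\rangle.\tag{A7}
$$

**Step 2: the conditional laws are in Morris's list.** The function $m$ does not depend on $\alpha$. Comparing coefficients in (A5) shows that $b,p,\phi$ depend only on $\beta$. Likewise, $\tilde b,\tilde p,\tilde\phi$ depend only on $\tilde\beta$. Applying $\partial$ to the second equation in (A5) gives

$$
p\,V(\alpha,z)=\tilde p\,\tilde V(\tilde\alpha,z),
$$

where $V$ and $\tilde V$ are the conditional variances of $u$ and $\tilde u$ given $Z=z$ in their respective models.

Fix $z_0$ and put $W=V(\cdot,z_0)$ and $\tilde W=\tilde V(\cdot,z_0)$. For each $z$, the ratio $V/W=\tilde V/\tilde W$ is a function of $\alpha$ alone and also of $\tilde\alpha$ alone. It is therefore a constant $w(z)>0$. For any primitives $N,\tilde N$ of $W,\tilde W$, we obtain

$$
n=\ell(z)+w(z)N(\alpha),\qquad \tilde n=\tilde\ell(z)+w(z)\tilde N(\tilde\alpha),
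$$

and (A5) becomes

$$
b\,v=\phi+p\,\ell+\tilde\ell+(pN+\tilde N)\,w.\tag{A8}
$$

Lemma A.1 applies with $(a,\tilde a)=(\alpha,\tilde\alpha)$. The law of $u$ given $Z=z$ has the constants $\kappa/w(z)$ and $\omega$, so its type does not depend on $z$. The same holds for $\tilde u$. The pair of types cannot be normal and Poisson, because the scores are one-to-one and $\mu$ cannot be both atomless and atomic.

Suppose that the type of $u$ is one-sided. Let $N_*$ be a finite endpoint of the interval on which $W$, as a polynomial in $N$, is positive. The corresponding endpoint of the conditional support is $\ell(z)+w(z)N_*$. The conditional laws are equivalent, so

$$
\ell+N_*w\ \text{ is constant}.\tag{A9}
$$

The analogous statement holds for $\tilde u$.

**Step 3: $w,\ell,\tilde\ell\in\langle1,v\rangle$, and $w$ is nonconstant unless a GHS type occurs.** There are three cases.

*(i) Both types are one-sided.* By (A9), we can choose the primitives so that $\ell$ and $\tilde\ell$ are constant. Since $b\ne0$ and $v$ is nonconstant, (A8) shows that $w$ is a nonconstant element of $\langle1,v\rangle$.

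*(ii) One type is GHS.* Then $\kappa>0$, and we choose $N=g/\kappa$ and $\tilde N=\tilde g/\kappa$. Modulo $\langle1,v\rangle$, equation (A8) reads

$$
p\,\ell+\tilde\ell+(R/\kappa)\,w\equiv0.
$$

It suffices to show that $1,p,R$ are linearly independent on $O$. If $p$ were constant, then $pg+\tilde g=R=0$. This would make $g$ constant and $\kappa=0$. So $p$ is nonconstant, and a dependence has the form $R=\epsilon p+\tilde\epsilon$. Then $\tilde\partial R=\epsilon pR$, and (A4) reduces to

$$
\epsilon^2p^2-\tilde\epsilon^2=\omega p^2-\tilde\omega.
$$

Hence $\omega,\tilde\omega\ge0$, which excludes a GHS type.

*(iii) Both types are normal.* Now $W,\tilde W$ are constant and $R=0$, so $p$ and $\tilde p$ are constant. The function $pN+\tilde N$ is nonconstant on $O$, so (A8) gives $w\in\langle1,v\rangle$. By symmetry, $w\in\langle1,\tilde v\rangle$.

If $w$ is nonconstant, these two spans coincide. Equations (A5) and (A6), with $p\tilde p\ne1$, then give $n,\tilde n\in\langle1,v\rangle$, as required.

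Suppose that $w$ is constant. Equation (A8) shows first that $b$ is constant, and then that $\phi+(pN+\tilde N)w$ is constant. Applying $\tilde\partial$ to the first equation in (A5) gives

$$
b^2\operatorname{Var}_\theta(v\mid y)=\tilde\partial\phi=w\,(p^2W-\tilde W).
$$

This depends on neither $\beta$ nor $y$. So both conditional laws under $P_\theta$ are normal with constant variance. We compare them in the usual way (Arnold et al., 1999). Up to a function of $y$ plus a function of $z$, the log-density of $P_\theta$ is a positive multiple of $u(y)n(\alpha,z)$, and also a positive multiple of $m(\beta,y)v(z)$. Since $v$ is nonconstant, this forces $m\in\langle1,u\rangle$, contrary to (A7).

**Step 4: nonconstant $w$ gives (E7).** Take $v=w>0$. Translate $u,\tilde u,N,\tilde N$ so that $\ell=\tilde\ell=0$. Then (A8) gives $\phi=0$ and $b=pN+\tilde N$. The nonvanishing functions $\xi(\beta)=p/b$ and $\tilde\xi(\beta)=1/b$ satisfy

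$$
m=\xi u+\tilde\xi\tilde u,\qquad \xi N+\tilde\xi\tilde N=1.\tag{A10}
$$

The operator $\tilde\xi\tilde\partial$ acts as $d/d\beta$ on functions of $\beta$. Applied to the second identity, it gives

$$
\xi'N+\tilde\xi'\tilde N=\xi^2W-\tilde\xi^2\tilde W.
$$

Write $W=\frac\kappa2N^2+q_1N+q_0$ and $\tilde W=\frac\kappa2\tilde N^2+\tilde q_1\tilde N+\tilde q_0$. Put $\eta=q_0\xi^2-\tilde q_0\tilde\xi^2$. By (A10), the right side equals

$$
\tfrac\kappa2(\xi N-\tilde\xi\tilde N)+q_1\xi^2N-\tilde q_1\tilde\xi^2\tilde N+\eta\,(\xi N+\tilde\xi\tilde N).
$$

For fixed $\beta$ and varying $\alpha$, the point $(N,\tilde N)$ traces a segment of a line that misses the origin. We may therefore compare coefficients:

$$
\xi'=\xi\big(\tfrac\kappa2+q_1\xi+\eta\big),\qquad \tilde\xi'=\tilde\xi\big(-\tfrac\kappa2-\tilde q_1\tilde\xi+\eta\big).\tag{A11}
$$

Since $v>0$, each $m(\cdot,y)$ is analytic on a half-line that is unbounded below. The functions $\xi,\tilde\xi$ are linear combinations of two of these. So they extend to the half-line, and both (A11) and the first identity in (A10) persist there. By (A11), neither function vanishes.

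As $\beta\to-\infty$, the mean $m(\beta,y)$ tends to the essential infimum of $v$, which is the same for all $y$. Independence of $1,u,\tilde u$ forces $\xi,\tilde\xi\to0$. If $\kappa\ne0$, then by (A11) one of $\log|\xi|$ and $\log|\tilde\xi|$ has derivative tending to $-|\kappa|/2$. That function tends to $+\infty$ as $\beta\to-\infty$, a contradiction. So $\kappa=0$, and the types are both Poisson or both normal.

In the Poisson case, (A9) gives $N_*=\tilde N_*=0$, so $q_0=\tilde q_0=0$. Rescale so that $q_1=\tilde q_1=1$. Then $u$ and $\tilde u$ both have support $\{0,1,2,\dots\}$, and

$$
\operatorname{Var}_\theta(v\mid y)=\xi'u+\tilde\xi'\tilde u=\xi^2u-\tilde\xi^2\tilde u.
$$

This is not positive at the atom where $u=0$, a contradiction.

In the normal case, rescale so that $q_0=\tilde q_0=1$. Then $u$ given $Z$ is normal with mean $Nv$ and variance $v$. Equations (A11) give $m'=\eta m$ and $\eta'=2\eta^2$. Since $m$ and $m'$ are positive, so is $\eta$. Hence, for some constant $\beta_0$ and some function $\rho>0$,

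$$
m(\beta,y)=\frac{\rho(y)}{\sqrt{2(\beta_0-\beta)}}.
$$

By (8), the density of $v$ given $Y=y$ is proportional to $v^{-3/2}\exp\{-\rho(y)^2/(2v)-(\beta_0-\beta)v\}$. Dividing by the normal density of $u$ given $v$ shows that the marginal density of $v$ is proportional to

$$
v^{-1}\exp\Big\{-\frac{\rho(y)^2-u(y)^2}{2v}-\Big(\beta_0-\beta-\frac{N^2}2\Big)v\Big\}.
$$

So $\rho^2-u^2$ is almost everywhere a constant $\delta$, and integrability at zero forces $\delta>0$. Replace $(u,v)$ by $(u/\sqrt\delta,v/\delta)$, and put $Y^*=\operatorname{arsinh}u$ and $Z^*=v$. After translating $\theta$, the family $P_\theta$ is (7) with $\varepsilon=0$. Every $\theta$ with $\beta<-\alpha^2/2$ corresponds to some $a>0$ and $t$. Hence (E7) holds.

**Step 5: constant $w$ is impossible.** If $\ell$ were also constant, then $Y$ and $Z$ would be independent under $P_\theta$, contrary to (A7). The same applies to $\tilde\ell$. By (A9), neither type is one-sided. By Step 3, both are GHS.

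Equation (A6) and Step 3 let us take $\tilde v=v$. Rescale and translate $u,\tilde u$, translate $\alpha,\tilde\alpha$, and absorb the common factor $2/\kappa$ into $w$. We obtain $\kappa=2$, $\omega=\tilde\omega=-4$, and

$$
n=\gamma v+w\tan\alpha,\qquad \tilde n=\tilde\gamma v+w\tan\tilde\alpha,
$$

with $|\alpha|,|\tilde\alpha|<\pi/2$ and $\gamma\tilde\gamma\ne0$. By symmetry, assume that $|\gamma|\ge|\tilde\gamma|$. From (A8) and (A3) we have $b=\gamma p+\tilde\gamma$ and $\phi=-wR/2$. Therefore

$$
m=\frac{pu+\tilde u-wR/2}{\gamma p+\tilde\gamma}.\tag{A12}
$$

Let $\sigma(\beta)$ be a primitive of $1/b$. Then $\tilde\partial$ acts as $d/d\sigma$ on functions of $\beta$. Regard $p$ and $R$ as functions of $\sigma$. They satisfy $p'=pR$ and, by (A4), $2R'=R^2-4p^2+4$. We use the classical Ermakov substitution

$$
\zeta=|p|^{-1/2}\exp\Big(i\int p\,d\sigma\Big).
$$

It gives $\zeta''/\zeta=R^2/4-R'/2-p^2=-1$ and $\operatorname{Im}(\bar\zeta\zeta')=\pm1$. Thus $\zeta$ traces a nondegenerate ellipse centered at the origin, with $\zeta(\sigma+\pi)=-\zeta(\sigma)$. It follows that $p$ and $R$ extend to analytic $\pi$-periodic functions on $\mathbb R$, that $p$ has constant sign, and that $\int_0^\pi|p|\,d\sigma=\pi$. Also $\beta=\mathsf B(\sigma)$ for an analytic function $\mathsf B$ on $\mathbb R$ with $\mathsf B'=\gamma p+\tilde\gamma$.

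Choose $y_1,y_2,y_3$ at which the vectors $(1,u,\tilde u)$ are independent. Let $\mathcal I$ be the largest open interval on which all three functions $F(\cdot,y_i)$ are finite. Under $P_\theta$, the variable $u-\gamma v$ has Laplace transform $\{\cos\alpha/\cos(\alpha+t)\}^w$ for $|\alpha+t|<\pi/2$. Tilting by it changes $\beta$ to $\beta-\gamma t$. This open segment of parameters passes through an interior point of a convex domain, so it lies in $\Theta$. Consequently

$$
|\mathcal I|\ge\pi|\gamma|.\tag{A13}
$$

By (A5), the function $1/b$ is a linear combination of the three functions $m(\cdot,y_i)$. So $\sigma$ extends analytically to $\mathcal I$. Both $\mathsf B(\sigma(\beta))=\beta$ and (A12), at the points $y_i$, persist there. The left side of (A12) is strictly increasing in $\beta$, while the right side is $\pi$-periodic in $\sigma$. Hence the interval $\mathcal J=\sigma(\mathcal I)$ has length at most $\pi$.

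If $\gamma p$ and $\tilde\gamma$ have opposite signs, then

$$
|\mathcal I|=\Big|\int_{\mathcal J}(\gamma p+\tilde\gamma)\,d\sigma\Big|<\max\Big\{|\gamma|\int_{\mathcal J}|p|\,d\sigma,\ |\tilde\gamma|\,|\mathcal J|\Big\}\le\pi|\gamma|,
$$

which contradicts (A13).

If they have the same sign, then $\mathsf B$ is an analytic diffeomorphism of $\mathbb R$. Equation (A12) continues each $e^{F(\cdot,y_i)}$ analytically along the whole real axis. The Laplace transform of a positive measure is singular at each finite endpoint of its interval of convergence (Landau's theorem; Widder, 1941, Chapter II, §5). So $\mathcal I=\mathbb R$ and $\mathcal J=\mathbb R$, again a contradiction.

Only Steps 1 and 4 remain possible, and each gives exceptional marginals. ∎

### A.5 Corollary 3.4

*Proof.* The only exceptional case with finite alphabets is (E3), which requires $I=J=k+1$. We also use Sinkhorn's (1967) theorem: a positive matrix can be scaled to given positive margins, and the two scaling vectors are unique up to a reciprocal scalar factor. In particular, $\mathbf a$ and $\mathbf b$ are well defined.

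(a) If the bridge equals $P$, then $c'/\lambda-c$ is a function of $y$ plus a function of $z$. So $\mathbf a(x)$ is affine in $\alpha(x)$ and $\mathbf b(x)$ is affine in $\beta(x)$.

Conversely, suppose that both lie on lines. The bridge then has the form (2), with nonconstant scores $\tilde u,\tilde v$ given by the directions of the lines. These scores need not be one-to-one, but for finite alphabets the proof of Theorem 3.3 does not need that property. Proposition 2.1 uses it only for $u$ and $v$. In Step 1 it holds automatically. In the remaining case both conditional types are binomial, so Step 3(i) and Step 4 give a contradiction from $\kappa\ne0$. Thus the bridge equals $P$.

(b) We count dimensions, following the idea of Sontag (2002). For an admissible $\tau=(\tilde c,\tilde u,\tilde v)\in\mathbb R^{IJ+I+J}$, let $E_\tau\subset\mathbb R^2$ be the set of $\theta$ for which some $\tilde P_{\tilde\theta}\ne P_\theta$ has the margins of $P_\theta$. This $\tilde\theta$ is determined by the margins and depends continuously on them. If $E_\tau$ contained a disc, a population with $\theta(X)$ uniform on that disc would contradict Theorem 3.3. So $E_\tau$ has empty interior.

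The family $(E_\tau)$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use three standard facts about definable sets (van den Dries, 1998, Chapter 4):

- A set with empty interior has less than full dimension, and any set of less than full dimension is Lebesgue null.
- The dimension of a family is at most that of its base plus the largest dimension of a fiber.
- Projection does not increase dimension.

They show that $\bigcup_\tau E_\tau^M$ has dimension at most $IJ+I+J+M<2M$. It is therefore null in $\mathbb R^{2M}$.

Finally, suppose that a competitor agrees with $P$ at one value of $x$. Its cost then differs from $c$ by additive terms, so by Sinkhorn's theorem it agrees with $P$ at every $x$. A competitor different from $P$ thus requires $(\theta(x))_x\in E_\tau^M$ for some $\tau$. ∎
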